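# THE QUERIED-GRADIENT WORST CASE OF NESTEROV'S FAST GRADIENT METHOD IS ASYMPTOTICALLY TWO-DIMENSIONAL, BUT NOT ONE-DIMENSIONAL

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $W_N(d)$ be the worst-case value of $\min_{0\le k\le N}\|\nabla f(x_k)\|^2$ along Nesterov's fast gradient method, for $1$-smooth convex functions on $\mathbb R^d$ and initial distance at most one. Kim and Fessler proved $W_N(d)\le 1/S_N$, where $S_N\sim N^3/12$, and Du proved equality for $N\ge7$ and $d\ge N-4$. At horizon two a recent preprint shows that the worst case is one-dimensional. We determine the least dimension that carries the worst case asymptotically. One dimension is not enough: there is an absolute constant $\delta>0$ with $W_N(1)\le(1-\delta)/S_N$ for every $N\ge7$. Two dimensions are enough: $S_NW_N(d)\to1$ as $N\to\infty$ for every $d\ge2$. The loss on the line is only a constant factor, since $\liminf S_NW_N(1)\ge1/3$. The hard functions depend on $N$. We obtain neither a numerical value of $\delta$ nor a rate for the limit.

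## 1. Introduction

**The objects.** For an $L$-smooth convex function $f$ on $\mathbb R^d$, Nesterov's fast gradient method (FGM) [5] starts from $y_0=x_0$, $t_0=1$ and iterates

$$
y_{k+1}=x_k-\tfrac1L\nabla f(x_k),\qquad t_{k+1}=\tfrac{1+\sqrt{1+4t_k^2}}2,\qquad x_{k+1}=y_{k+1}+\tfrac{t_k-1}{t_{k+1}}(y_{k+1}-y_k).\tag{1}
$$

We study

$$
W_N(L,R,d):=\sup\ \min_{0\le k\le N}\|\nabla f(x_k)\|^2,\tag{2}
$$

where the supremum runs over all such $f$ and all $x_0$ within distance $R$ of a minimiser. Write $W_N(d):=W_N(1,1,d)$ and $S_N:=\sum_{k=0}^Nt_k^2$.

**What the source proves, and where it stops.** Kim and Fessler [3] proved $W_N(d)\le1/S_N$. Du [2, Theorem 7.2] proved equality for $N\ge7$ and $d\ge N-4$, by a construction that adds one dimension per step. Our source [1] computes $W_2(d)$ exactly and shows that a Huber function on the line attains it. Its unverified numerics find optimal Gram matrices of rank one for $N\le4$ and of higher rank for $N=5,6,7$.

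The constant-gradient instance of [1] exists at every horizon, but its value is asymptotic to $64/N^4$. These papers therefore leave a factor of order $N$ between the upper and lower bounds in each fixed dimension.

**What this paper settles.**

- There is an absolute $\delta>0$ such that $W_N(1)\le(1-\delta)/S_N$ for every $N\ge7$ (Theorem 3.1). So the one-dimensionality found in [1] fails at every such horizon, by a uniform factor.
- For every $d\ge2$, $W_N(d)=(1-o(1))/S_N\sim12/N^3$ as $N\to\infty$ (Theorem 4.1). Up to a vanishing relative error, the $N-4$ dimensions of [2] can be replaced by two, and by no fewer.
- On the line, $W_N(1)\ge(\frac13-o(1))/S_N$ (Theorem 4.2). The order is thus $N^{-3}$ in every dimension.

**Method.** On a Huber function of small slope, FGM swings from one side of the minimiser to the other. The Kim–Fessler certificate has slack at each change of side, unless a post-gradient point lands exactly on the minimiser.

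On the line we assume that the total slack is negligible and compute the lengths of two successive swings on the same side near step $N/2$. They differ by $68/3+o(1)$, which is impossible for integers.

In the plane we add a slowly oscillating coordinate that uses a vanishing share of the initial distance. Different swings then turn at well-separated places. A shallow dent at a turning point retimes that swing so that its first coordinate lands exactly on zero. The trajectory is built backwards in time, and a winding argument makes it start from rest.

## 2. Preliminaries

### 2.1. Scaling and notation

Rescaling gives $W_N(L,R,d)=L^2R^2W_N(d)$. We take $L=1$, the minimiser at $0$, and $f(0)=0$. A function may ignore some coordinates, so $W_N(d)$ is nondecreasing in $d$.

Put $s_k:=t_k^2$ and $s_{-1}:=0$. By (1),

$$
s_k-s_{k-1}=t_k\quad(k\ge0),\qquad \tfrac12<t_k-t_{k-1}\le\tfrac12+\tfrac1{8t_{k-1}}\quad(k\ge1).\tag{3}
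$$

Hence $t_k\ge(k+2)/2$, $t_k\sim k/2$ and $S_N\sim N^3/12$. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to constant factors.

### 2.2. Runs and orbits

**Definition 2.1.** A *run* consists of states $(X_k,z_k)$, $-1\le k\le N$, and *forces* $g_0,\dots,g_N$ in $\mathbb R^d$ such that

$$
X_{k-1}=X_k-t_kz_k,\qquad z_{k-1}=z_k+t_kg_k.\tag{4}
$$

Its positions are $u_k:=X_k/s_k$ for $k\ge0$, and its velocities are $v_k:=u_k-u_{k-1}$ for $k\ge1$. It *starts from rest* if $X_{-1}=0$. An *orbit* is a run that starts from rest and has $g_k\in\partial h(u_k)$ for all $k$, for some convex *potential* $h:\mathbb R^d\to\mathbb R$ with $h\ge h(0)=0$.

Since $s_{k-1}=t_k(t_k-1)$, every run satisfies

$$
z_k=u_k+(t_k-1)v_k\quad(k\ge1),\qquad \beta_kv_{k-1}=v_k+g_k\quad(k\ge2),\tag{5}
$$

where $\beta_k:=(t_{k-1}-1)/t_k=1-O(1/k)$ lies in $(0,1)$. In particular $s_{k-1}\|v_k\|^2\le6(\|z_k\|^2+\|u_k\|^2)$. If the run starts from rest, then $u_k=\sum_{i=0}^kt_iz_i/s_k$ is a weighted average of $z_0,\dots,z_k$.

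**Lemma 2.2.** *$1/W_N(d)$ is the minimum of $\|z_{-1}\|^2$ over orbits in $\mathbb R^d$ with $\|g_k\|\ge1$ for all $k$.*

*Proof.* Given an FGM trajectory, set $g_k=\nabla f(x_k)$, $u_k=y_{k+1}$, $z_k=t_ky_{k+1}-(t_k-1)y_k$ and $z_{-1}=x_0$. The extrapolation step reads $t_{k+1}x_{k+1}=(t_{k+1}-1)y_{k+1}+z_k$. So (1) is equivalent to (4) with $X_{-1}=0$.

Put $c_k=f(x_k)-\frac12\|g_k\|^2$, and add an index $\star$ with $u_\star=g_\star=0$ and $c_\star=0$. The standard inequalities
$$f(x_i)\ge f(x_j)+\langle g_j,x_i-x_j\rangle+\tfrac12\|g_i-g_j\|^2$$
(see [4]) become $c_i\ge c_j+\langle g_j,u_i-u_j\rangle$. Hence $h(u)=\max_j\{c_j+\langle g_j,u-u_j\rangle\}$ is a potential for the run.

Conversely, the Moreau envelope $f(x)=\min_u\{h(u)+\frac12\|x-u\|^2\}$ of a potential is convex, $1$-smooth and minimal at $0$. It satisfies $\nabla f(u+g)=g$ whenever $g\in\partial h(u)$. So every orbit comes from an FGM trajectory.

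The data $(x_0,g_k,c_k)$ with $\|x_0\|\le1$ that satisfy the inequalities above form a compact set, so the supremum in (2) is attained. It is positive, as a Huber function of small slope shows. Rescaling finishes the proof. □

### 2.3. The certificate

For a run and a convex function $h$ with $h(0)=0$, define

$$
\begin{aligned}
E_k&:=\|z_k\|^2+2s_kh(u_k), & e_k&:=\tfrac12\|v_k\|^2+h(u_k),\\
A_k&:=h(u_{k-1})-h(u_k)+\langle g_k,v_k\rangle, & B_k&:=\langle g_k,u_k\rangle-h(u_k).
\end{aligned}
$$

If $g_k\in\partial h(u_k)$, then $A_k,B_k\ge0$. Expanding $\|z_k+t_kg_k\|^2$ and $\|v_k+g_k\|^2$ and using (5) gives

$$
E_{k-1}-E_k=s_k\|g_k\|^2+2s_{k-1}A_k+2t_kB_k\qquad(k\ge1),\tag{6}
$$

$$
e_{k-1}-e_k=\tfrac12\|g_k\|^2+A_k+\tfrac12(1-\beta_k^2)\|v_{k-1}\|^2\qquad(k\ge2).\tag{7}
$$

For an orbit, (6) also holds at $k=0$, with $E_{-1}:=\|z_{-1}\|^2$ and $A_0:=0$. Summing,

$$
\|z_{-1}\|^2=S_N+E_N+\sum_{k=0}^N\ell_k,\qquad \ell_k:=s_k(\|g_k\|^2-1)+2s_{k-1}A_k+2t_kB_k.\tag{8}
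$$

If all $\|g_k\|\ge1$, every *loss* $\ell_k$ is nonnegative. This recovers the Kim–Fessler bound.

Now consider a scalar run with $g_k\ne0$ and $g_ku_k\ge0$. A *swing* is a maximal interval of indices $I=(p,q]$ on which $g_k$ has one sign. If that sign is positive and $0\le p<q<N$, then $u_p\le0\le u_{p+1}$ and $u_{q+1}\le0\le u_q$. By (4), $z_p>z_{p+1}\ge0\ge z_{q+1}>z_q$. Thus, for either sign,

$$
|z_p|+|z_q|=\sum_{k\in I}t_k|g_k|,\qquad |u_p|\le|v_{p+1}|,\qquad |X_p|\le t_{p+1}|z_{p+1}|.\tag{9}
$$

### 2.4. Starting from rest

The recursion (4) is explicit when run backwards, but it need not end with $X_{-1}=0$. The next lemma arranges this by steepening the potential slightly, far from the origin. It is used only in Section 4.

**Lemma 2.3.** *For each $\varepsilon\in(0,\frac1{20}]$ there is $\Lambda\ge3$ with the following property. For each $N$ in an infinite set, take an index $K$, a scalar state $(X_K,z_K)$ and numbers $\gamma,U,Z>0$ such that*

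$$
Z/\gamma\to\infty,\qquad U/Z\to0,\qquad \gamma s_K/Z\to\Lambda,\qquad (z_K^2+2\gamma|X_K|)/Z^2\to1.
$$

*Suppose a rule proposes a force $\bar g_k$ at each backward step $k\le K$, depending in any way on the steps already made. Assume $|\bar g_k|\le2\gamma$, and $\bar g_k=\gamma\operatorname{sgn}u_k$ whenever $|u_k|>U$.*

*Then for infinitely many of these $N$ there are a convex $\Pi\ge0$ vanishing on $[-Z/\Lambda,Z/\Lambda]$ and forces $g_k\in\bar g_k+\partial\Pi(u_k)$, $0\le k\le K$, such that*

$$
X_{-1}=0,\qquad |z_k|\le(1+\varepsilon)Z\ \ (-1\le k\le K),\qquad u_k\ge Z/2\ \text{ whenever }0<\gamma s_k\le Z/2.
$$

*Proof.* Dividing by $\gamma$, assume $\gamma=1$. Pass to a subsequence on which $(X_K/Z^2,z_K/Z)$ converges.

*Step 1: a limit equation.* Let $\chi$ equal $0$ on $[0,1]$, equal $1$ on $[1.1,\infty)$, and be affine in between. For $\lambda\in[0,\varepsilon]$ put $H(u)=|u|+\lambda\int_0^{|u|}\chi(\Lambda r)\,dr$. Consider functions $\xi$ on $[0,\Lambda]$ with Lipschitz derivative, whose terminal data $(\xi,\xi')(\Lambda)$ equal the limit above, and which satisfy

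$$
\xi''(\tau)=-H'(\xi(\tau)/\tau)\qquad\text{wherever }\tau>0\text{ and }\xi(\tau)\ne0.\tag{10}
$$

The energy $\mathcal E=\xi'^2+2\tau H(\xi/\tau)$ satisfies $\mathcal E(\Lambda)=1$ and $\mathcal E\ge2|\xi|$. Almost everywhere, $\mathcal E'=-2(uH'(u)-H(u))$ at $u=\xi/\tau$. The bracket lies in $[0,1.1\lambda/\Lambda]$ and vanishes for $|u|\le1/\Lambda$. Hence $\mathcal E=1$ on $[\Lambda/2,\Lambda]$, and

$$
1\le\mathcal E(\tau)\le1+1.1\lambda(1-2\tau/\Lambda)_+.\tag{11}
$$

All zeros of $\xi$ are therefore simple. Near a zero with $\tau>0$ the equation is $\xi''=-\operatorname{sgn}\xi$, and elsewhere on $\tau>0$ its right side is locally Lipschitz. So the solution exists and is unique. By uniqueness and Arzelà–Ascoli, it depends continuously on $\lambda$ in $C^1[0,\Lambda]$.

*Step 2: counting zeros.* In this step the implied constants are absolute. Let $\tau_1<\tau_2$ be consecutive zeros, $T=\tau_2-\tau_1$ and $r=2\tau_2/\Lambda$. Integrating (10),

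$$
T+\lambda\int_{\tau_1}^{\tau_2}\chi(\Lambda|\xi|/\tau)\,d\tau=\sqrt{\mathcal E(\tau_1)}+\sqrt{\mathcal E(\tau_2)}.
$$

Thus $1.9\le T\le2.1$, and $T=2$ if $\lambda=0$. On $[\tau_1,\tau_2]$ the function $|\xi|$ is concave, with maximum at least $1/(2+2\lambda)\ge1/2.1$. The integrand equals $1$ where $|\xi|\ge0.55r$, which by concavity happens on a fraction at least $1-1.2r$ of the interval. With (11),

$$
T-2\le\lambda\big[1.1(1-r)_+-1.9(1-1.2r)_++O(1/\Lambda)\big].
$$

Sum this over the $n$ intervals between consecutive zeros, whose total length is $\Lambda-O(1)$. Comparing sums with integrals,

$$
\Lambda-2n\le\lambda\Lambda\Big(\frac{1.1}{4\cdot1.9}-\frac{1.9}{4.8\cdot2.1}\Big)+O(1)\le-0.04\lambda\Lambda+O(1).
$$

So $n$ is larger at $\lambda=\varepsilon$ than at $\lambda=0$ by at least $\varepsilon\Lambda/50-O(1)$.

The vector $(\xi,\xi')$ never vanishes and always crosses the axis $\xi=0$ clockwise. The angle it sweeps on $[0,\Lambda]$ is therefore $\pi n+O(1)$, and this angle is continuous in $\lambda$. For $\Lambda$ large in terms of $\varepsilon$ alone, it varies by more than $2\pi$ over $\lambda\in[0,\varepsilon]$. We can thus fix $\lambda$ with

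$$
\zeta:=\xi'(0)>0,\qquad \xi(0)=\varepsilon\zeta/10.
$$

By (11), $0.99\le\zeta\le1+0.55\varepsilon$. On $(0,1]$ we have $\xi/\tau>0.46>1.1/\Lambda$, so there

$$
\xi(\tau)=\varepsilon\zeta/10+\zeta\tau-(1+\lambda)\tau^2/2.\tag{12}
$$

*Step 3: the discrete run.* Run (4) backwards with $g_k=\bar g_k+\Pi_0'(u_k)$, where $\Pi_0(u)=\lambda\int_0^{|u|}\chi(\Lambda r/Z)\,dr$. Interpolate $(X_k/Z^2,z_k/Z)$ linearly at the nodes $s_k/Z$. The mesh tends to zero and the forces are bounded. Every uniform limit solves (10), because $U=o(Z)$. Hence the interpolants converge uniformly to $(\xi,\xi')$.

Let $j$ be the last index with $s_j\le Z/2$. Then $u_j/Z\to2\xi(\frac12)>0.7$. On $[\frac12,1]$ we have $\xi>0$ and $\xi'<\xi/\tau$, so by (5) the corresponding $u_k$ are positive and decreasing. For $\tau\ge1$ we have $|\xi|/\tau\le0.53$. Thus, for large $N$, $|u_k|\le u_j$ for $j\le k\le K$.

Now replace $g_0,\dots,g_j$ by a constant $G$. Then $z_k=z_j+G(s_j-s_k)$ for $k\le j$, and $X_{-1}=X_j-s_jz_j-\frac12G(s_j^2-S_j)$. Choose $G$ to make this zero. By (12),

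$$
G\to1+\lambda+0.8\varepsilon\zeta,\qquad z_{-1}/Z\to\zeta(1+0.4\varepsilon)<1+\varepsilon.
$$

The $z_k$ decrease for $k\le j$, so their weighted averages satisfy $u_k\ge u_j$ there. The function $\Pi(u)=\Pi_0(u)+(G-1-\lambda)(u-u_j)_+$ now has all the required properties. □

## 3. Dimension one

**Theorem 3.1** (a uniform gap). *There is an absolute constant $\delta>0$ such that $W_N(1)\le(1-\delta)/S_N$ for every $N\ge7$.*

The theorem is the conjunction of the next two propositions.

**Proposition 3.2.** *$W_N(1)<1/S_N$ for every $N\ge7$.*

*Proof.* Otherwise Lemma 2.2 and (8) give a scalar orbit with $|g_k|=1$, $A_k=B_k=0$ and $E_N=0$. Then $h(u_k)=g_ku_k=|u_k|$, and $A_k=0$ says that $g_ku_{k-1}=|u_{k-1}|$. In particular, $X_{k-1}<0$ forces $g_{k-1}=g_k=-1$.

From $E_N=0$ we get $X_N=z_N=0$. By symmetry take $g_N=1$, so that $X_{N-1}=0$ and $z_{N-1}=t_N$. While the preceding forces equal $-1$, (4) gives

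$$
X_{N-1-m}=\sum_{1\le i<j\le m}t_{N-i}t_{N-j}-t_N\sum_{i=1}^mt_{N-i}.
$$

This is negative for $m=1,2,3$. By induction $g_{N-1}=\dots=g_{N-4}=-1$, and $A_{N-4}=0$ then gives $X_{N-5}\le0$.

On the other hand, (3) gives $t_N\ge4.5$ and $t_{N-i}\ge t_N-0.55i$ for $i\le4$. In this range the expression with $m=4$ increases in each $t_{N-i}$. Hence $X_{N-5}\ge2t_N^2-11t_N+10.5875>0$, a contradiction. □

**Proposition 3.3.** *$\limsup_{N\to\infty}S_NW_N(1)<1$.*

*Proof.* Suppose not. Along a subsequence there are then scalar orbits with $|g_k|\ge1$ and $E_N+\sum_k\ell_k=o(N^3)$. By (6), uniformly in $k$,

$$
E_k=(N^3-k^3)/12+o(N^3).\tag{13}
$$

*Step 1: swings.* We work with indices in $[N/8,3N/4]$. The $z_k$ and their averages $u_k$ are $O(N^{3/2})$, so $v_k=O(\sqrt N)$ by (5). By (4), the force changes sign within every $O(\sqrt N)$ steps. If it does so between $p$ and $p+1$, then

$$
h(u_p)\le h(u_p)+B_{p+1}+|g_{p+1}u_p|=A_{p+1}\le\ell_{p+1}/(2s_p).
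$$

Consequently

$$
E_p-\ell_{p+1}\le z_p^2\le E_p.\tag{14}
$$

So $|z_p|\sim\sqrt{E_p}\asymp N^{3/2}$. By (5) and (9), $v_p$ has the sign of $z_p$, and $|v_p|\asymp\sqrt N$.

*Step 2: $\eta:=\max_{k\ge N/3}(|g_k|-1)$ tends to zero.* We have $\sum_{k\ge N/8}(g_k^2-1)=o(N)$, and $[N/8,N/4]$ contains $\gtrsim\sqrt N$ positive swings. One of them, $I=(p,q]$, therefore has $\sum_I(g_k-1)=o(\sqrt N)$.

Along $I$, the variable $z$ falls from $(1+o(1))\sqrt{E_p}$ to $-(1+o(1))\sqrt{E_p}$ in steps $t_k+t_k(g_k-1)$. The second parts of these steps total $o(N^{3/2})$. Hence $\gtrsim\sqrt N$ indices $j\in I$ have $z_j^2\le E_j/4$, and one of them has $g_j=1+o(1)$. For this $j$ and any $k\ge N/3$, (13) gives

$$
h(u_j)\ge\tfrac34\cdot\tfrac N6\big(16-\tfrac14\big)-o(N)>\tfrac N6\big(9-\tfrac13\big)+o(N)\ge h(u_k).
$$

If $g_k>0$, convexity yields $0\le u_k<u_j$, and so $g_k\le g_j$. Negative forces are treated in the same way.

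*Step 3: the excess impulse is almost monotone.* For a positive swing $I=(p,q]$ with $[p,q]\subset[N/3,2N/3]$, put $J(I):=\sum_{k\in I}(g_k-1)$. We claim that

$$
J(I')\le J(I)+O(\eta)\quad\text{for every later such swing }I'=(p',q'].\tag{15}
$$

The idea is to compare the two swings at nearly equal speeds.

On $I$ we have $v_{k-1}-v_k=g_k+O(N^{-1/2})\in[\frac12,2]$. Define $\rho_I:[v_q,v_p)\to[0,\eta]$ by $\rho_I(v)=1-1/g_k$ for $v_k\le v<v_{k-1}$. Then

$$
\int\rho_I=(1+O(N^{-1/2}))J(I)=J(I)+O(\eta).
$$

Let $a$ be the last index of $I$ with $v_a\ge0$, and let $k\in I$. There are $O(|v_k|+1)$ steps $i$ between $k$ and $a$. On these steps $|v_i|\le|v_k|$ and the positions are monotone. Convexity gives $A_i\le(g_i-g_{i-1})v_i$ and makes the increments $g_i-g_{i-1}$ with $v_i\ne0$ all of one sign. So these $A_i$ sum to at most $\eta|v_k|$. The other terms of (7) are $O(1)$ per step. Hence, for an absolute constant $C$,

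$$
\big|h(u_k)-e_a+\tfrac12v^2\big|\le C(|v|+1)\qquad(k\in I,\ v_k\le v<v_{k-1}).\tag{16}
$$

By (7), $e_k$ decreases in $k$. By (9), $h(u_p)\le g_pu_p=O(\sqrt N)$. Therefore $v_{p'}\le\sqrt{2e_p}\le v_p+O(1)$, and likewise $|v_{q'}|\le|v_q|+O(1)$.

Take a large absolute constant $M$. If $v'$ is in the domain of $\rho_{I'}$ and $|v'|>M$, then $v=v'-M\operatorname{sgn}v'$ is in the domain of $\rho_I$. Let $k'$ and $k$ be the corresponding indices. By (16) for both swings,

$$
h(u_k)-h(u_{k'})\ge M|v|+\tfrac12M^2-C(2|v|+M+2)>0.
$$

Thus $u_{k'}<u_k$, so $g_{k'}\le g_k$ and $\rho_{I'}(v')\le\rho_I(v)$. Integration gives $\int\rho_{I'}\le\int\rho_I+2M\eta$, which proves (15).

*Step 4: a pair with negligible error.* By (9) and Step 2, every swing in $[N/3,2N/3]$ has length $\asymp\sqrt N$. To each pair of successive positive swings $I=(p,q]$, $I'=(p',q']$ in this range, assign the defect

$$
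|J(I)-J(I')|+N^{-5/2}\sum_{k=p+1}^{q'+1}\ell_k.
$$

By (15) and telescoping, the first terms sum to $O(\eta\sqrt N)$. The second terms sum to $o(\sqrt N)$, since each loss is counted at most twice. So the total is at most $\delta_N^2\sqrt N$ for some $\delta_N\to0$ with $\delta_N\sqrt N\to\infty$.

The window $[N/2,N/2+\delta_NN]$ contains $\gtrsim\delta_N\sqrt N$ pairs. Fix one whose defect is $o(1)$.

*Step 5: the contradiction.* Put $V_k=\sqrt{E_k}/t_k$ and $V=V_p\asymp\sqrt N$. Since $p\sim N/2$, (13) gives $V^2/t_p\to14/3$. For $p\le i\le j\le q'$, the smallness of the defect gives

$$
V_i^2-V_j^2=\frac{E_i-E_j}{s_j}+V_i^2\,\frac{s_j-s_i}{s_j}=\Big(1+\frac{14}3\Big)(j-i)+o(\sqrt N).
$$

Hence $V_i-V_j=17(j-i)/(6V)+o(1)$. By (9), each of the three swings between $p$ and $q'$ has length $(2+o(1))V$. Therefore

$$
V_p-V_{p'}=\tfrac{34}3+o(1),\qquad V_q-V_{q'}=\tfrac{34}3+o(1).\tag{17}
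$$

We now evaluate (9) more precisely. Let $\bar t=(t_p+t_q)/2$. By (3),

$$
\sum_{k\in I}t_kg_k=\bar t\,\big(|I|+J(I)\big)+O(\sqrt N+\eta N).
$$

Since $\ell_{p+1},\ell_{q+1}=o(N^{5/2})$ and $V_p-V_q=O(1)$, (14) gives

$$
|z_p|+|z_q|=t_pV_p+t_qV_q+o(N)=\bar t\,(V_p+V_q)+o(N).
$$

So $|I|+J(I)=V_p+V_q+o(1)$, and the same holds for $I'$. Subtracting and using (17),

$$
|I|-|I'|=\tfrac{68}3+o(1).
$$

The left side is an integer, a contradiction. □

**Corollary 3.4.** *For $N\ge7$ and $d\ge N-4$, $W_N(1)\le(1-\delta)W_N(d)$. In particular, the dimension-unrestricted worst case is not attained on the line at any horizon $N\ge7$.*

*Proof.* Combine Theorem 3.1 with $W_N(d)=1/S_N$ [2, Theorem 7.2]. □

## 4. Dimension two

**Theorem 4.1** (the plane is asymptotically extremal). *For every $d\ge2$, $\lim_{N\to\infty}S_NW_N(d)=1$.*

The same construction with its dents omitted gives the order on the line.

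**Theorem 4.2.** *$\liminf_{N\to\infty}S_NW_N(1)\ge1/3$.*

### 4.1. A family of potentials

Fix $\varepsilon\in(0,\frac1{20}]$ and take $\Lambda$ from Lemma 2.3. Throughout this section $N$ is large. Implied constants may depend on $\varepsilon$, and all estimates are uniform over the admissible families defined below. Plain letters refer to the first coordinate and hatted letters to the second. We write $P_k=(u_k,\hat u_k)$.

Set

$$
\begin{aligned}
\sigma&=N^{-1.04}, & U&=N^{1.01}, & D&=N^{0.7}, & \gamma&=1+\sigma U=1+N^{-0.03},\\
\hat\sigma&=N^{-1.5}, & \hat U&=N^{1.24}, & \hat D&=N^{0.93}, & \hat\gamma&=\hat\sigma\hat U=N^{-0.26}.
\end{aligned}
$$

Then $\sigma U^2=\hat\sigma\hat U^2=N^{0.98}$ and $\sigma D^2=\hat\sigma\hat D^2=N^{0.36}$. Let $\psi$ be the Huber function with $\psi(0)=0$ and $\psi'(u)=\sigma\max(-U,\min(u,U))$. Define $\hat\psi$ in the same way from $\hat\sigma$ and $\hat U$.

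Let $\phi(r)=c_0(1-r^2)_+^3$, with $c_0>0$ so small that the Hessian of $\phi(r)\phi(r')$ has norm at most $1$. A *dent* with centre $(w,\hat w)$ and depth $c\in[0,1]$ is the function $-cb$, where

$$
b(u,\hat u)=N^{0.36}\,\phi\Big(\frac{u-w}D\Big)\,\phi\Big(\frac{\hat u-\hat w}{\hat D}\Big).
$$

Its *box* is $\{|u-w|\le D,\ |\hat u-\hat w|\le\hat D\}$. We have

$$
\partial_ub=O(N^{-0.34}),\qquad \partial_{\hat u}b=O(N^{-0.57}),\qquad \pm\nabla^2b\preceq\operatorname{diag}(\sigma,\hat\sigma).\tag{18}
$$

A finite family of dents is *admissible* if its boxes are disjoint and lie in $\{0<|u|<U,\ |\hat u|<\hat U\}$. Let $\Psi$ be the sum of $\psi(u)+\hat\psi(\hat u)$ and the dents of such a family.

By (18), $\Psi$ is convex with $2\sigma$-Lipschitz gradient. No box meets the line $u=0$. Hence $\Psi\ge\Psi(0)=0$, $u\,\partial_u\Psi\ge0$ and $|\partial_u\Psi|\le\sigma U$. Our potential is $|u|+\Psi(u,\hat u)$.

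The *run of the family* is computed backwards from

$$
X_N=\hat X_N=0,\qquad z_N=-\sqrt{\varepsilon S_N},\qquad \hat z_N=(t_N-1)N^{0.48},
$$

with forces $(g_k,\hat g_k)=(\theta_k,0)+\nabla\Psi(P_k)$. Here $\theta_N=1$. For $k<N$ we take $\theta_k=\operatorname{sgn}u_k$ if $u_k\ne0$, and $\theta_k=-\theta_{k+1}$ otherwise.

These forces are subgradients of the potential, and $1\le|g_k|\le\gamma$. Swings always refer to the first coordinate. Since $z_N<0$, (9) also holds for the last swing. Call $k$ *late* if $k\ge k_1:=\lceil\varepsilon N/2\rceil$.

### 4.2. Estimates for every admissible family

**Lemma 4.3** (the second coordinate).

(i) *At late indices, $\hat v_k=O(N^{0.48})$, $\hat u_k=O(N^{1.23})$ and $\hat v_{k-1}-\hat v_k=O(N^{-0.27})$. Only $O(N^{0.98})$ late indices are slow, meaning that $|\hat v_k|\le2N^{0.46}$.*

(ii) *Take an admissible family for each $N$ in an infinite set. For infinitely many of these $N$, one can add to the potential a convex $\hat\Pi(\hat u)\ge0$ vanishing near $0$, without changing the run at late indices, so that the new run satisfies*

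$$
\hat X_{-1}=0,\qquad \hat z_k=O(N^{1.49}),\qquad t_k\hat v_k=O(N^{1.49}),\qquad \hat u_k>\hat U\ \text{ if }0<s_k\le N^{1.7}.
$$

*Proof.* By (18), $\hat g_k=\hat\psi'(\hat u_k)+O(N^{-0.57})$, whatever the first coordinate does.

(i) Put $m_k=(\hat v_k^2+\hat\sigma\hat u_k^2)^{1/2}$, so that $m_N=N^{0.48}$. We have the identity
$$(\hat v_k+\hat\sigma\hat u_k)^2+\hat\sigma(\hat u_k-\hat v_k)^2=(1+\hat\sigma)m_k^2.$$
With (5), it gives $m_{k-1}=(1+O(1/N))m_k+O(N^{-0.57})$ as long as $k$ is late and $|\hat u_k|\le\hat U$. Backward induction yields $m_k\asymp N^{0.48}$ and $\hat u_k=O(N^{1.23})=o(\hat U)$ at all late indices. Moreover,

$$
\hat v_{k-1}-\hat v_k=\hat\sigma\hat u_k+O(N^{-0.52}).
$$

This proves the three bounds.

Fix a small $c_1>0$ and consider a maximal interval of late indices on which $|\hat v_k|\le c_1N^{0.48}$. On it $|\hat u_k|\asymp N^{1.23}$, and $\hat u_k$ has constant sign. So $\hat v_k$ moves monotonically, by $\asymp N^{-0.27}$ per step, and the interval contains $O(N^{0.73})$ slow indices. If it contains one and does not touch an end of the late range, its length is $\gtrsim N^{0.75}$. Hence only $O(N^{0.25})$ such intervals contain slow indices, and the count follows.

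(ii) Put $\hat E_k=\hat z_k^2+2s_k\hat\psi(\hat u_k)$. Since $\hat\psi(x)\ge\hat\gamma(|x|-\hat U)$,

$$
|\hat u_k|\le\hat U+\hat E_k/(2\hat\gamma s_k).\tag{19}
$$

Let $\hat K$ be the largest $k\ge0$ with $\hat\gamma s_k\le\Lambda\hat E_k^{1/2}$, or $0$ if there is none. Then $\hat K<N$, and $|\hat u_k|\le\hat U+\hat E_k^{1/2}$ for $k>\hat K$.

Apply (6) to $\hat\psi$ with the force $\hat\psi'(\hat u_k)$. Here $A_k\le\hat\sigma\hat v_k^2$ and $B_k\le N^{0.98}$. The remaining part of the force changes $\hat z_{k-1}$ by $O(N^{0.43})$. Thus, for $k>\hat K$,

$$
\hat E_{k-1}^{1/2}=(\hat E_k+\Delta_k)^{1/2}+O(N^{0.43}),\qquad 0\le\Delta_k\lesssim\hat\sigma\hat E_k+N^{1.98}.
$$

In particular $\hat E_{k-1}\le(1+O(1/N))\hat E_k+O(N^{1.98})$. Also, going backwards, $\hat E^{1/2}$ can fall by only $O(N^{1.43})$ in total. Since $\hat E_N^{1/2}\asymp N^{1.48}$, the number $\hat Z:=\hat E_{\hat K}^{1/2}$ satisfies

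$$
N^{1.48}\lesssim\hat Z\lesssim N^{1.49},\qquad \hat E_{\hat K+1}\sim\hat Z^2,\qquad \hat E_k\le(1+o(1))\hat Z^2\quad(k\ge\hat K).
$$

The defining inequality fails at $\hat K+1$, so $\hat K\to\infty$ and $\hat\gamma s_{\hat K}\sim\Lambda\hat Z$. Hence $\hat K=o(N)$. By (19), $|\hat u_k|<\hat Z/\Lambda$ for $k\ge\hat K$. Finally,
$$\hat z_{\hat K}^2+2\hat\gamma|\hat X_{\hat K}|=\hat Z^2+O(\hat Z\hat U)\sim\hat Z^2.$$

Lemma 2.3 now applies to the second coordinate, with the rule $\partial_{\hat u}\Psi(P_k)$ and with the first coordinate computed alongside. It leaves the indices $k\ge\hat K$ unchanged. The bound on $\hat z_k$ passes to the averages $\hat u_k$, and to $t_k\hat v_k$ by (5). The last assertion holds because $\hat Z/\hat\gamma\gtrsim N^{1.74}$. □

For the first coordinate, put

$$
h_k(u):=|u|+\Psi(u,\hat u_k)-\hat\psi(\hat u_k),\qquad E_k:=z_k^2+2s_kh_k(u_k).
$$

Each $h_k$ is convex, $|u|\le h_k(u)\le\gamma|u|$, and $g_k\in\partial h_k(u_k)$. By (18),

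$$
\sup|h_k-h_{k-1}|\lesssim N^{-0.57}|\hat v_k|.\tag{20}
$$

**Lemma 4.4** (the first coordinate). *Consider either the run of an admissible family, with $k_0=k_1$, or the run given by Lemma 4.3(ii), with $k_0=0$. Let $K$ be the largest $k\ge k_0$ with $\gamma s_k\le\Lambda E_k^{1/2}$, or $k_0$ if there is none.*

(i) *$E_k\asymp N^3$ and $E_k\le(1+o(1))E_K$ for $k\ge K$, and $E_{K+1}\sim E_K$.*

(ii) *Every swing $I=(p,q]$ with $p\ge K$ has $|z_p|\sim|z_q|\asymp N^{3/2}$ and $4|X_p|\le(2+o(1))\sum_{k\in I}s_k$.*

(iii) *$E_K\le(1+\varepsilon+o(1))S_N+4\sum|X_p|$, where the sum is over those swings.*

*Proof.* In both cases $K<N$, and $t_k\hat v_k=O(N^{1.49})$ for $k>k_0$. Let $k>K$. Then $|u_k|\le E_k/(2s_k)\le E_k^{1/2}$, so $s_{k-1}v_k^2\lesssim E_k$.

Apply (6) to $h_k$. By convexity, $B_k$ is at most its value for $|u_k|\ge U$, which is $\frac12N^{0.98}$. The smooth part of $h_k$ contributes at most $\sigma v_k^2$ to $A_k$. The part $|u|$ contributes $2|u_{k-1}|$ if $\theta_{k-1}\ne\theta_k$, and zero otherwise. By (20), replacing $h_k(u_{k-1})$ with $h_{k-1}(u_{k-1})$ costs $O(N^{1.92})$. Hence

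$$
-O(N^{1.92})\le E_{k-1}-E_k\le\gamma^2s_k+4|X_{k-1}|\mathbf 1_{\theta_{k-1}\ne\theta_k}+O(\sigma E_k+N^{1.98}).\tag{21}
$$

By (9), each swing has $|X_p|\le\gamma\sum_Is_k$. Since $N\sigma\to0$ and $E_N=\varepsilon S_N$, iterating (21) gives $E_k\asymp N^3$. Each step of (21) is then $O(N^{5/2})$, and its error terms total $o(N^3)$. This proves (i) and (iii).

By (9), the quantities $|X_p|$, $|X_q|$ and $\sum_Is_k$ are $O(N^{5/2})$. Hence $z_p^2\sim E_p\sim E_q\sim z_q^2$. Using (9) again,

$$
|X_p|\le t_{p+1}|z_p|=(\tfrac12+o(1))\,t_{p+1}\sum_It_k\le(\tfrac12+o(1))\sum_Is_k.\qquad\square
$$

When $k_0=k_1$, part (i) forces $K=k_1$, because $s_K\asymp N^2$. So the lemma covers all late indices.

### 4.3. Placing the dents

**Lemma 4.5.** *For every large $N$ there is an admissible family such that each swing $(p,q]$ of its run with $q\ge\varepsilon N$ either has $X_p=0$ or consists of slow late indices.*

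*Proof.* Start with no dents and treat the swings in order of decreasing $q$. Treating the swing that ends at $q$ will leave the run unchanged at indices $k\ge q$. We maintain the following invariant: when that swing is reached, the centre of every existing dent is within Euclidean distance $D$ of some $P_k$ with $k>q$.

*Step 1: the shape of the swing.* Let $I=(p,q]$ be the swing to be treated in the current run. We take it positive, the other case being symmetric.

By Lemma 4.4 and (5), late indices have $z_k=O(N^{3/2})$, $u_k=O(N)$ and $v_k=z_k/t_k+O(1)$. So $|I|=O(\sqrt N)$, the index $p$ is late, and $v_p\asymp-v_q\asymp\sqrt N$. On $I$ we have $v_{k-1}-v_k=1+o(1)$. Let $a$ be the last index of $I$ with $v_a\ge0$. Then

$$
a-p\asymp q-a\asymp\sqrt N,\qquad u_a\asymp N,\qquad 0\le u_a-u_k=(\tfrac12+o(1))(k-a)^2+O(|k-a|)\quad(k\in I).\tag{22}
$$

If $|\hat v_a|\le N^{0.46}$, then all of $I$ is slow by Lemma 4.3(i), and we do nothing. Otherwise we place a dent $-cb$ with centre $P_a$.

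*Step 2: there is room for the dent.* We claim that every $k\ge q$ satisfies

$$
|u_k-u_a|>3D\qquad\text{or}\qquad|\hat u_k-\hat u_a|>3\hat D.\tag{23}
$$

Suppose first that $k\le a+12D$. For $a\le i\le k$, Lemma 4.3(i) gives $\hat v_i=\hat v_a+O(N^{0.43})$. Hence $|\hat u_k-\hat u_a|\gtrsim N^{0.46}(q-a)\gtrsim N^{0.96}$, which exceeds $3\hat D$.

Suppose next that $k>a+12D$. By (7) and (20), the quantity $\frac12v_i^2+h_i(u_i)$ decreases by at least $\frac12-O(N^{-0.09})\ge\frac13$ at each late step. Thus $h_k(u_k)\le h_a(u_a)-4D+O(1)$. Every $h_i$ is within $O(N^{0.36})$ of the $\gamma$-Lipschitz function $|u|+\psi(u)$. So $|u_k-u_a|>3D$, and (23) is proved.

By (23) and the invariant, the new box meets no old box and contains no $P_k$ with $k\ge q$. It lies in the permitted region by (22) and Lemma 4.3(i). The enlarged family is therefore admissible for every depth $c\in[0,1]$, and its run is unchanged at indices $k\ge q$.

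*Step 3: choosing the depth.* Run backwards from $q$ to $p$ with the new dent, keeping $\theta_i=1$ throughout $I$. The resulting positions $P_k^c$ are continuous in $c$, and $P_k^0=P_k$. Let $F_i$ be the change in the force at step $i$. By (5),

$$
P_k^c-P_k=-\sum_{k<i\le q}\Gamma_{ki}F_i,\qquad \Gamma_{ki}=\sum_{l=k+1}^{i-1}\ \prod_{j=l+1}^{i}\beta_j^{-1}=(1+o(1))(i-k-1).
$$

The gradient of the new smooth part is $2\sigma$-Lipschitz, so

$$
F_i=-c\nabla b(P_i)+O(\sigma\|P_i^c-P_i\|).
$$

By (22), $\nabla b(P_i)\ne0$ for only $O(\sqrt D)=O(N^{0.35})$ indices of $I$. With (18), the number $Q:=\max_{p\le k\le q}\|P_k^c-P_k\|$ satisfies

$$
Q\lesssim N^{0.5}N^{0.35}N^{-0.34}+N\sigma Q.
$$

Hence $Q=O(N^{0.51})$, and

$$
u_p^c-u_p=c\sum_{i\in I}\Gamma_{pi}\,\partial_ub(P_i)+O(N^{0.47}).
$$

Every summand is nonnegative, because $u_i\le u_a$. By (22), $\asymp N^{0.35}$ indices satisfy $D/4\le u_a-u_i\le D/2$. For these, $|\hat u_i-\hat u_a|=O(N^{0.83})=o(\hat D)$. So $\partial_ub(P_i)\asymp N^{-0.34}$, while $\Gamma_{pi}\asymp\sqrt N$. It follows that $u_p^1-u_p\gtrsim N^{0.51}$.

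By (9), $-O(\sqrt N)\le u_p\le0$. The intermediate value theorem gives $c\in[0,1]$ with $u_p^c=0$.

For this $c$, the first-coordinate forces on $I$ are at least $1-\sigma U>0$. By (4), $X_k$ is then a strictly concave function of $s_k$ for $p\le k\le q$, with $X_p=0$ and $X_q\ge0$. So $u_k^c>0$ for $p<k<q$, and the signs we imposed are those of the true run of the enlarged family. In that run $(p,q]$ is a swing with $X_p=0$. Since $\|P_a^c-P_a\|\le Q<D$, the invariant persists. □

### 4.4. Completing the orbit

*Proof of Theorems 4.1 and 4.2.* Take an admissible family for each $N$ in an arbitrary infinite set. Apply Lemma 4.3(ii), then Lemma 4.4 with $k_0=0$, and put $Z=E_K^{1/2}\asymp N^{3/2}$.

The inequality defining $K$ fails at $K+1$, and $E_{K+1}\sim E_K$. Hence $K\to\infty$ and $\gamma s_K\sim\Lambda Z$. Since $|u|\le h_k(u)\le\gamma|u|$ and $\gamma\to1$,

$$
z_K^2+2\gamma|X_K|\sim Z^2,\qquad |u_k|\le E_k/(2s_k)<Z/\Lambda\quad(k\ge K).
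$$

For $0\le k\le K$ we have $s_k=O(N^{3/2})$, so $\hat u_k>\hat U$. No dent is met at these indices, and the two coordinates evolve independently there.

Apply Lemma 2.3 to the first coordinate, with the rule $\theta_k+\psi'(u_k)$. This changes neither the second coordinate nor the indices $k\ge K$. It preserves $|g_k|\ge1$, because a subgradient of $\Pi$ at $u$ is zero or has the sign of $u$. We obtain an orbit of the convex potential $|u|+\Psi+\Pi(u)+\hat\Pi(\hat u)$, with $\hat z_{-1}^2=O(N^{2.98})$.

By Lemmas 2.2 and 4.4(iii), along a subsequence,

$$
\frac1{W_N(2)}\le z_{-1}^2+\hat z_{-1}^2\le(1+\varepsilon)^2\Big((1+\varepsilon+o(1))S_N+4\sum|X_p|\Big).\tag{24}
$$

For Theorem 4.1, use the families of Lemma 4.5. Only swings with $q<\varepsilon N$ and swings made of slow late indices contribute to the sum. By Lemmas 4.4(ii) and 4.3(i),

$$
4\sum|X_p|\le(2+o(1))\big(S_{\lfloor\varepsilon N\rfloor}+O(N^{2.98})\big)=(2\varepsilon^3+o(1))S_N.
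$$

The infinite set of horizons was arbitrary, so

$$
\liminf_{N\to\infty}S_NW_N(2)\ge(1+\varepsilon)^{-2}(1+\varepsilon+2\varepsilon^3)^{-1}.
$$

Let $\varepsilon\to0$ and use $W_N(2)\le W_N(d)\le1/S_N$.

For Theorem 4.2, use the empty family. The first coordinate is then an orbit on the line, so the right side of (24) also bounds $1/W_N(1)$. Lemma 4.4(ii) gives $4\sum|X_p|\le(2+o(1))S_N$. Hence $\liminf S_NW_N(1)\ge(1+\varepsilon)^{-2}(3+\varepsilon)^{-1}$, and we let $\varepsilon\to0$. □

## 5. Beyond the threshold: what is not settled

The limit points of $S_NW_N(1)$ lie in $[\frac13,1-\delta]$. We have not shown that this sequence converges, and the proof by contradiction of Proposition 3.3 gives no value of $\delta$. The constant $\frac13$ charges every change of side its largest possible loss, so there is no reason to expect it to be sharp.

Theorem 4.1 is asymptotic. It gives no rate, because Lemma 2.3 uses compactness, and it does not decide whether $W_N(2)=1/S_N$ at any finite horizon $N\ge7$. The horizons $3\le N\le6$ are not treated here.

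## 6. Sources and prior work

**The source and Du.** The question comes from the rank-one theorem of [1] and the observations in its Section 5. The closest earlier lower bound is [2, Theorem 7.2], which is exact but uses dimension $N-4$. Remark 7.5 of [2] notes that this dimension is not proved to be necessary. Huber functions and Moreau envelopes are established sources of hard instances; see [6] and [2, Lemma 3.1].

**The certificate.** Identity (6) is the classical potential argument for FGM with its slack retained, and summing it gives the bound of [3]. A special case is [2, Lemma 2.2]. The inverse cubic rate was observed numerically in [4] and was also proved in [8]. No novelty is claimed for Lemma 2.2 or for (6)–(8).

**Ingredients of the construction.** Equation (10) is the flow of Su, Boyd and Candès [7] after a change of variables. Ryu [9] studies that flow in a nearly conical planar potential, and prepares the trajectory with a term that acts only far from the minimiser. Pokutta and Stellato [10] start a prescribed trajectory of the strongly convex method by adding a coordinate, which Lemma 2.3 has to avoid. Perturbing a strongly convex function on disjoint small sets is a classical device, familiar from entropy lower bounds [13].

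**Other methods.** Worst-case instances of dimension above one appear for gradient descent in [11]. Zhao [12] proves a separation between dimensions one and two for relatively inexact gradient descent.

## 7. Verification

Unlike the results of [1], the proofs here have not been machine-checked. They use no numerical experiment, and all decimals in them are exact constants or exponents. Apart from standard facts of convex analysis and differential equations, the only imported theorem is [2, Theorem 7.2], which is needed only for Corollary 3.4.
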